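# On overshoot in the dam problem with nonconvex regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a step with a second-order energy usually produces overshoot and oscillations. We ask whether a nonconvex penalty $|u-\bar u|^q$ removes them. The setting is a continuous, periodic version of the dam problem of Birgin, Martínez, and Ramos, with a smooth interface and $0<q<2$. We prove that, as the penalty parameter tends to infinity, global minimizers are uniformly approximated by rescalings of a unique one-dimensional profile. There is a critical exponent $q_*\in(0.5,0.55)$ such that the profile is monotone if $q\le q_*$, whereas it overshoots and oscillates infinitely many times if $q>q_*$. Thus the square-root penalty is concave enough to eliminate the limiting overshoot, and the exponent $0.55$ is not. For $q<1$ we also obtain the asymptotic area of the set where $u\ne\bar u$.

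**Key words:** Nonconvex regularization, Gibbs phenomenon, chattering, fourth-order free boundary problems, convex reformulation.

## 1 Introduction

Concave penalties are used when many constraints, but not all of them, should hold exactly. Birgin, Martínez, and Ramos [3, §6.1, Problem 2] illustrate this with a two-dimensional dam. A function $\bar u$ with two levels is smoothed by minimizing a squared discrete Laplacian. Mass is conserved, and deviations from $\bar u$ are penalized by their square roots. We study the continuous problem

$$\text{Minimize }\ \frac12\int_\Omega(\Delta u)^2+\sigma\int_\Omega|u-\bar u|^q\quad\text{subject to}\quad\int_\Omega u=\int_\Omega\bar u,\quad u\in H^2(\Omega),\tag{1}$$

where $0<q<2$, $\Omega$ is a flat two-dimensional torus, and $\bar u$ jumps from $0$ to $h>0$ across a smooth curve.

Problem (1) has no general maximum principle. For $q=2$ its solution rises above $h$ and falls below $0$, by an amount that does not vanish when $\sigma\to\infty$. It is natural to ask whether a concave penalty prevents this, and how concave it has to be.

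The answer is determined by the one-dimensional problem

$$\text{Minimize }\int_{\mathbb R}e(v)\,ds,\qquad e(v):=\tfrac98(v'')^2+\tfrac32|v-\bar v|^q,\qquad v\in H^2_{\rm loc}(\mathbb R),\tag{2}$$

where $\bar v$ is the indicator function of $(0,\infty)$. The coefficients are a convenient normalization. We prove that (2) has a unique solution, which is monotone if and only if $q\le q_*$, for a constant $q_*\in(1/2,11/20)$. We then prove that this solution describes all global minimizers of (1), in the uniform norm, as $\sigma\to\infty$.

A local calculation suggests a different threshold. The Euler–Lagrange equation for $f=v-\bar v$ is $f''''=-\frac{2q}3|f|^{q-1}\operatorname{sign}f$, and it has a positive solution proportional to $s^{4/(2-q)}$ exactly when $q<2/3$. For $q_*<q<2/3$ that solution exists, but it is cheaper to oscillate.

Infinitely many oscillations in a bounded interval are classical for convex penalties. See Berkovitz and Pollard [2] for $q=1$, Brunovský and Mallet-Paret [4] for the equation above with $1<q<2$, and [7] for related equations. The endpoint $q=0$ is the biharmonic Alt–Caffarelli problem of Grunau and Müller [8, 9], who point out in [8] the question of oscillations near the coincidence set.

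A loss of oscillations at some exponent has been observed in other models. Marchal [10] found it for Fuller's problem with a bounded control, and Evans, Galaktionov, and King [5] found it numerically for thin film equations. Second-order transition layers were studied through $\Gamma$-convergence by Fonseca and Mantegazza [6]. We know of no earlier result that establishes a threshold for (2) or decides the case $q=1/2$.

We borrow three standard devices. One is the use of the unknown as independent variable on its intervals of monotonicity (see [11]). The others are the crossing argument of Aubry–Mather theory [1] and hole filling [12].

Section 2 reformulates each monotone piece of (2) as a convex problem. Section 3 determines the solution of (2), and Section 4 locates the critical exponent. Section 5 returns to (1). Section 6 contains closing comments.

**Notation.** $B(\cdot,\cdot)$ is Euler's Beta function and $C$ is a generic constant. Throughout, $0<q<2$ and

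$$\kappa=\frac{3(2+q)}8,\qquad\gamma=2\kappa-1=\frac{2+3q}4,\qquad\theta=\frac\gamma\kappa=2-\frac1\kappa .$$

## 2 Reformulation

If $Q$ is an interval or a disc of fixed size, then

$$\|f\|_{H^2(Q)}\le C\Big(\|\nabla^2f\|_{L^2(Q)}+\Big(\int_Q|f|^q\Big)^{1/q}\Big).\tag{3}$$

This follows from Poincaré's inequality and the equivalence of quasi-norms on the space of affine functions. In particular, if $v$ has finite cost in (2), then $v-\bar v$ and $v'$ tend to zero at $\pm\infty$.

An *arc* of $v$ is a connected component of $\{v'\neq0\}$. Its initial and terminal values are the limits of $v$ at its ends. If an arc has range $(\alpha,\beta)$, define $w$ on this range by $w(v(s))=|v'(s)|^{3/2}$. Then $w\in H^1_0(\alpha,\beta)$ and, for every continuous weight $k\ge0$,

$$\int_{\rm arc}\Big[\tfrac98(v'')^2+\tfrac32k(v)\Big]ds=\int_\alpha^\beta\Big[\tfrac12(w')^2+\tfrac32k(y)\,w^{-2/3}\Big]dy.\tag{4}$$

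The right-hand side is convex in $w\ge0$ whatever the weight is. We use the weights

$$k_0(y)=|y|^q,\qquad k_1(y)=\min\{|y|,|1-y|\}^q .$$

Let $m_i(\alpha,\beta)=m_i(\beta,\alpha)$ be the minimum of the right-hand side of (4) with $k=k_i$ and zero boundary values. Set $m_i(\alpha,\alpha)=0$. The substitution $w\mapsto\lambda^\kappa w(\cdot/\lambda)$ gives

$$m_0(\lambda\alpha,\lambda\beta)=\lambda^\gamma m_0(\alpha,\beta),\qquad\lambda>0.\tag{5}$$

**Lemma 2.1.** *Let $k\in\{k_0,k_1\}$ and $\alpha<\beta$. For given nonnegative boundary values, the right-hand side of (4) has a unique minimizer. It is concave, and in $(\alpha,\beta)$ it is a positive solution of*

$$w''=-k(y)\,w^{-5/3}.\tag{6}$$

*Moreover, $m_i(\alpha,\beta)$ is positive and continuous in $(\alpha,\beta,q)$ for $\alpha<\beta$.*

*Proof.* Piecewise linear functions that are positive in $(\alpha,\beta)$ have finite cost. Weak lower semicontinuity and Fatou's lemma give existence, and strict convexity gives uniqueness. If the graph lay below one of its chords, replacing it by the chord would reduce the cost. So the minimizer is concave. It is not identically zero, hence it is positive in the interior and satisfies (6).

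Concavity gives $w(y)\ge(\max w)\operatorname{dist}(y,\{\alpha,\beta\})/(\beta-\alpha)$, and an upper bound on the cost bounds $\max w$ from below. Thus $\int w^{-2/3}$ is bounded locally uniformly in $(\alpha,\beta,q)$. Continuity follows by transporting minimizers between nearby intervals with affine maps. $\square$

Given a minimizer with zero boundary values, inverting $s(y)=\pm\int^y w^{-2/3}$ produces an arc of finite length with $v'=0$ at both ends. We call it an *optimal arc*. Optimal arcs can be joined end to end within $H^2$.

A positive function is a *subsolution* of (6) if $w''\ge-kw^{-5/3}$, and a *supersolution* if the opposite inequality holds. A subsolution minus a supersolution is convex wherever it is positive. Hence this difference is nonpositive on an interval if it is nonpositive at both ends. The same conclusion holds on $[0,\infty)$ if the difference is nonpositive at $0$ and the subsolution is $o(y)$. We refer to these facts as *comparison*.

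**Lemma 2.2.** *Let $\alpha_1<\alpha_2\le\beta_1<\beta_2$. If $i=j$, or if $(i,j)=(1,0)$ and $\alpha_2\le1/2$, then*

$$m_i(\alpha_1,\beta_1)+m_j(\alpha_2,\beta_2)>m_i(\alpha_2,\beta_1)+m_j(\alpha_1,\beta_2).$$

*Proof.* Let $w_1,w_2$ be the minimizers on the left, extended by zero. Use $\min\{w_1,w_2\}$ and $\max\{w_1,w_2\}$ on the right. The sum of the derivative terms is unchanged. The sum of the other terms does not increase, because $k_i\le k_j$, with equality on $(\alpha_1,\alpha_2)$.

If $\max\{w_1,w_2\}$ were optimal, it would be a positive solution of (6) on $(\alpha_1,\beta_2)$ that agrees with $w_2$ on $(\beta_1,\beta_2)$. By uniqueness for the initial value problem it would agree with $w_2$ on $(\alpha_2,\beta_2)$. It would then vanish at $\alpha_2$, a contradiction. $\square$

For $i=j$ and $\alpha_2=\beta_1$, the lemma is a strict triangle inequality.

## 3 Optimal profile

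Define

$$A=m_0(0,1),\qquad V=\inf_{0\le t<1}\frac{m_0(-t,1)}{1-t^\gamma},$$

and

$$\Lambda=\sup_{t>0}\frac{A-m_0(-t,1)}{t^\gamma}=\sup_{R>0}\big[m_0(0,R)-m_0(-1,R)\big].\tag{7}$$

Thus $\Lambda$ is the largest saving that can be obtained by overshooting the level zero by one unit, and $A$ is the cost of returning from there with one arc. Note that $V\le A$.

**Lemma 3.1.** *The infimum $V$ is positive and is attained at a unique $t=\rho\in[0,1)$. We have $\rho=0$ if and only if $\Lambda\le A$. For $y\ne z$,*

$$m_0(y,z)\ge V(|y|^\gamma-|z|^\gamma),\tag{8}$$

*with equality if and only if $z=-\rho y$.*

*Proof.* The quotient is continuous and positive, and it tends to infinity as $t\to1$. So it attains its infimum. By (7), $t=0$ is a minimizer if and only if $\Lambda\le A$.

Inequality (8) is strict if $|z|\ge|y|$. Otherwise, by (5) and reflection, assume $y=1$. For $z\le0$, (8) is the definition of $V$. For $0<z<1$, Lemma 2.2 gives $A<Az^\gamma+m_0(z,1)$, so (8) is strict.

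Suppose that $\rho<\rho'$ are both minimizers, and take $\lambda>1$ with $\lambda\rho<\rho'$. By Lemma 2.2,

$$m_0(-\rho',1)+m_0(-\lambda\rho,\lambda)>m_0(-\lambda\rho,1)+m_0(-\rho',\lambda).$$

The left-hand side equals $V(1-\rho'^\gamma+\lambda^\gamma-\lambda^\gamma\rho^\gamma)$. By (8), the right-hand side is at least this number, a contradiction. $\square$

**Lemma 3.2.** *If $f\in H^2_{\rm loc}[0,\infty)$, $f(0)=y$, and $f'(0)=0$, then*

$$\int_0^\infty\Big[\tfrac98(f'')^2+\tfrac32|f|^q\Big]ds\ge V|y|^\gamma .$$

*Equality holds for exactly one $f$. This function passes through the values $y,-\rho y,\rho^2y,\dots$ along optimal arcs, and is identically zero after a finite time.*

*Proof.* Assume that the integral is finite, so that $f,f'\to0$ at infinity. Let $Z=\{f'=0\}$, and let $y_n,z_n$ be the initial and terminal values of the arcs of $f$. By Sard's theorem, $|f|(Z)$ has measure zero.

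Take $t\in(0,|y|)\setminus|f|(Z)$, and consider the last point of $Z$ at which $|f|\ge t$. There $|f|>t$, so an arc starts at this point, and its terminal value has modulus less than $t$. Therefore the intervals $(|z_n|,|y_n|)$ cover almost all of $(0,|y|)$. By (4) and (8), the integral is at least

$$\sum_n m_0(y_n,z_n)\ge V\sum_n\big(|y_n|^\gamma-|z_n|^\gamma\big)_+\ge V|y|^\gamma .$$

The function in the statement attains the bound. The lengths of its arcs form a geometric sequence with ratio $\rho^{(2-q)/4}$. Their heights and slopes tend to zero, so the function belongs to $H^2$ and has compact support.

Conversely, equality forces $f=0$ almost everywhere on $Z$, and forces every arc to be optimal with $z_n=-\rho y_n$. Let $s\in Z$ with $f(s)\ne0$. A small right neighborhood of $s$ then contains neither a whole arc nor an interval of $Z$, so an arc starts at $s$. By induction, $f$ is the stated function until the whole cost $V|y|^\gamma$ has been spent. After that it vanishes. $\square$

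**Theorem 3.3.** *Problem (2) has a unique solution $U$, and $U(-s)=1-U(s)$. There is a finite $\ell>0$ such that $U=\bar v$ outside $(-\ell,\ell)$ and $U\neq\bar v$ almost everywhere inside. The arc that contains $0$ rises from $-a$ to $1+a$ for some $a\ge0$. Moreover:*

1. *If $\Lambda\le A$, then $a=\rho=0$ and $U$ is nondecreasing.*
2. *If $\Lambda>A$, then $a>0$, $0<\rho<1$, and the successive extreme values of $U$ on $(0,\ell)$ are $1+(-\rho)^na$, $n=0,1,2,\dots$*

*Proof.* Let $v$ have finite cost. Let $y,z$ be the initial and terminal values of the arc that contains $0$, with $y=z=v(0)$ if $v'(0)=0$. Since $|v-\bar v|^q\ge k_1(v)$, identity (4) and Lemma 3.2 give

$$\int_{\mathbb R}e(v)\ge\Phi(y,z):=V|y|^\gamma+m_1(y,z)+V|1-z|^\gamma.\tag{9}$$

The function $\Phi$ is lower semicontinuous and coercive, and $\Phi(y,z)=\Phi(1-z,1-y)$. Let $M$ be its minimum and let $(y,z)$ be a minimizer.

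*Step 1: $(y,z)=(-a,1+a)$ with $a\ge0$.* If $y>z$ and $t$ is the projection of $y$ onto $[0,1]$, then $\Phi(t,t)<\Phi(y,z)$. Hence $y\le z$. If $y>0$, then

$$Vy^\gamma=V(\rho y)^\gamma+m_0(-\rho y,y)\ge V(\rho y)^\gamma+m_1(-\rho y,y).\tag{10}$$

For $0<y<z$, the strict triangle inequality then gives $\Phi(-\rho y,z)<\Phi(y,z)$. So $y<z$ implies $y\le0$ and, by symmetry, $z\ge1$.

If $y=z$, we may assume $y\ge1/2$. By (10), $(-\rho y,y)$ is also a minimizer, so $y\ge1$. But then (10) is strict, which contradicts minimality.

Thus $(y,z)=(-a,1+b)$ with $a,b\ge0$, and $(-b,1+a)$ is also a minimizer. If $a\ne b$, Lemma 2.2 gives $\Phi(-a,1+a)+\Phi(-b,1+b)<2M$. So $a=b$.

*Step 2: $a=0$ if and only if $\Lambda\le A$.* Suppose that $\Lambda\le A$, so that $V=A$. If $a>0$ and $R>1+a$, Lemma 2.2 with $(i,j)=(1,0)$ gives

$$m_1(0,1+a)-m_1(-a,1+a)<m_0(0,R)-m_0(-a,R)\le\Lambda a^\gamma\le Va^\gamma .$$

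Then $\Phi(0,1+a)<M$, which is impossible.

Suppose that $\Lambda>A$, so that $\rho>0$. We have $m_1=m_0$ on subintervals of $(-\infty,1/2]$. Lemma 2.2, applied to $(-\rho/2,1/2)$ and $(0,1)$, gives

$$2^{-\gamma}V(1-\rho^\gamma)+m_1(0,1)>2^{-\gamma}A+m_1(-\rho/2,1).$$

Since $A\ge V$, we obtain $\Phi(0,1)>\Phi(-\rho/2,1)$. So $a>0$.

*Step 3: $a$ is unique.* Let $N(\alpha,t)$ be the minimum of the right-hand side of (4) on $(-\alpha,t)$ with $k=k_0$, $w(-\alpha)=0$, and $w(t)$ free. By reflection, $m_1(-\alpha,1+\alpha)=2N(\alpha,1/2)$. The minimizer $w_\alpha$ for $N(\alpha,1/2)$ solves (6), with $w_\alpha'(1/2)=0$ and $w_\alpha'>0$ on $(-\alpha,1/2)$. By scaling,

$$V\alpha^\gamma+N(\alpha,\lambda/2)\ge\lambda^\gamma M/2\qquad\text{for all }\alpha\ge0,\ \lambda>0.\tag{11}$$

Suppose that $0<a<a'$ are both optimal. The function $w^\lambda=\lambda^\kappa w_a(\cdot/\lambda)$ is the minimizer for $N(\lambda a,\lambda/2)$. For $\lambda=a'/a$, the difference $w_{a'}-w^\lambda$ vanishes at $-a'$, is convex where it is positive, and has negative derivative at $1/2$. It is therefore negative at $1/2$. By continuity, we can fix $\lambda\in(1,a'/a)$ with $w^\lambda(1/2)>w_{a'}(1/2)$.

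The minimum of $w^\lambda$ and $w_{a'}$ is admissible for $N(\lambda a,1/2)$. Their maximum, continued by $w^\lambda$ beyond $1/2$, is admissible for $N(a',\lambda/2)$. It is not optimal, by the argument of Lemma 2.2. Hence

$$N(a',1/2)+N(\lambda a,\lambda/2)>N(\lambda a,1/2)+N(a',\lambda/2).$$

Add $Va'^\gamma+V(\lambda a)^\gamma$ to both sides. The left-hand side becomes $(1+\lambda^\gamma)M/2$, which contradicts (11).

*Step 4: conclusion.* Take the optimal arc for $m_1(-a,1+a)$, translated so that its value at $0$ is $1/2$. On this arc $|v-\bar v|^q=k_1(v)$, and no other translation has this property. Attach on each side the tail given by Lemma 3.2. The resulting function has cost $M$, and equality in (9) forces each of these choices. The stated properties follow from the construction. $\square$

## 4 Critical exponent

It remains to compare $\Lambda$ and $A$ as functions of $q$. In this section (6) is taken with $k=k_0$.

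Let $E_R(b)$ be the minimum of the right-hand side of (4) on $(0,R)$ with $w(0)=b\ge0$ and $w(R)=0$. Let $w_{R,b}$ be the minimizer. Put $G=E_1$, so that $G(0)=A$. Both $G(b)$ and $A$ are nonincreasing in $q$, because $y^q$ is so for $0<y<1$.

By comparison, $w_{R,b}$ increases with $R$. By concavity, $w_{R,b}'(0)\ge-b/R$. Thus we may define

$$K=\lim_{R\to\infty}w_{R,1}'(0)\in[0,\infty].$$

Scaling shows that $w_{R,b}'(0)\uparrow Kb^{\theta-1}$ for every $b>0$.

**Lemma 4.1.** *We have $G'(b)\le b$ for $b>0$, and*

$$\Lambda=\sup_{b>0}\Big[\frac K\theta b^\theta-G(b)\Big].\tag{12}$$

*Proof.* The function $E_R$ is finite, convex, and lower semicontinuous on $[0,\infty)$, hence continuous. Convexity and the first variation at the boundary give $E_R'(b)=-w_{R,b}'(0)$ for $b>0$. This proves the first claim. By monotone convergence, $E_R(0)-E_R(b)\uparrow Kb^\theta/\theta$. Splitting the interval at $y=0$ gives $m_0(-1,R)=\min_{b>0}[G(b)+E_R(b)]$. Insert this in (7) and exchange the suprema. $\square$

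For $q<2/3$ we have $\kappa<1$, and (6) has the solution

$$W(y)=(y/\tau)^\kappa,\qquad\tau=(\kappa(1-\kappa))^{1/(2+q)}.$$

**Lemma 4.2.** *If $q\ge2/3$, then $K=\Lambda=\infty$. If $q<2/3$, then (6) has a solution $w_\infty$ on $[0,\infty)$ with $w_\infty(0)=1$, $w_\infty'(0)=K$, and $1\le w_\infty(y)\le(1+y/\tau)^\kappa$. In this case*

$$3q\,\tau^qB(q,1-\gamma)\le K^2\le\kappa^2/\tau^2.\tag{13}$$

*If $1/2\le q<2/3$, then also $K^2>3$.*

*Proof.* Suppose that $K<\infty$. The functions $w_{R,1}$ lie between $1-y/R$ and $1+Ky$. They therefore increase to a solution $w_\infty\ge1$ with the stated initial data. Being concave and positive, $w_\infty$ is nondecreasing. Integrating (6) gives

$$K\ge\int_0^\infty y^qw_\infty^{-5/3}dy\ge\int_0^\infty y^q(1+Ky)^{-5/3}dy.\tag{14}$$

This forces $q<2/3$, and it also forces $w_\infty\to\infty$.

Now let $q<2/3$. The function $W(y+\tau)=(1+y/\tau)^\kappa$ is a supersolution with value $1$ at $0$, so it bounds every $w_{R,1}$. Hence $K\le\kappa/\tau$ and $w_\infty'\to0$. Multiplying (6) by $w_\infty'$ and using Fubini's theorem, we get

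$$K^2=2\int_0^\infty y^qw_\infty^{-5/3}w_\infty'\,dy=3q\int_0^\infty y^{q-1}w_\infty^{-2/3}dy\ge3q\int_0^\infty y^{q-1}(1+y/\tau)^{-2\kappa/3}dy .$$

Since $2\kappa/3-q=1-\gamma$, this proves (13).

For $1/2\le q<2/3$, inequality (14) gives $K^{2+q}\ge B(1+q,2/3-q)\ge B(2,1/6)=36/7$. So $K^2\ge(36/7)^{3/4}>3$. $\square$

The next lemma is the reason why there is only one transition.

**Lemma 4.3.** *$\Lambda$ is a nondecreasing function of $q$ on $[1/2,2/3)$.*

*Proof.* We first prove that $K/\kappa$ is nondecreasing. Let $1/2\le q<\tilde q<2/3$, and mark the quantities associated with $\tilde q$ by a tilde. Put $r=\tilde\kappa/\kappa>1$ and $w=w_\infty$. Since $\tilde q-q=(2+q)(r-1)$, differentiation gives

$$\frac{-(w^r)''}{y^{\tilde q}(w^r)^{-5/3}}=rY^{r-1}\big[1-(r-1)X\big]\le\exp\big((r-1)(1+\log Y-X)\big),\tag{15}$$

where $X=(w')^2w^{2/3}y^{-q}$ and $Y=w^{8/3}y^{-2-q}$.

For each $y>0$, the translate $w(y+\cdot)$ is a supersolution. Comparing it with $w_{R,w(y)}$ and letting $R\to\infty$ yields $w'\ge Kw^{\theta-1}$. This says that $X\ge K^2Y^{1/\nu}$, where $\nu=(2+q)/q\in(4,5]$. Maximizing over $Y>0$, we obtain

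$$1+\log Y-X\le1+\nu\big(\log(\nu/K^2)-1\big)\le1+4\big(\log(5/3)-1\big)<0 .$$

By (15), $w^r$ is a subsolution for the exponent $\tilde q$. It equals $1$ at $0$ and is $O(y^{\tilde\kappa})=o(y)$ at infinity. Comparison gives $w^r\le\tilde w_\infty$, so $rK\le\tilde K$, as claimed.

For $0<b\le3/2$ we have $b^{1/\kappa}\le(3/2)^{16/15}<\sqrt3<K$. Thus $Kb^{\theta-1}>b\ge G'(b)$, and the supremum in (12) may be restricted to $b\ge3/2$. For such $b$, write

$$\frac K\theta b^\theta=\frac K\kappa\cdot\frac{\kappa^2b^\theta}\gamma .$$

The logarithmic derivative of the last factor with respect to $\kappa$ is $\kappa^{-2}[\log b-2\kappa(1-\kappa)/\gamma]$. It is positive because $2\kappa(1-\kappa)/\gamma\le15/112$. Since $G(b)$ is nonincreasing in $q$, the lemma follows. $\square$

The decimal bounds in the next proof involve only elementary functions and values of the Beta function.

**Lemma 4.4.** *There is $\delta>0$ such that $\Lambda<A$ for $0<q\le1/2+\delta$. For $q=11/20$ we have $\Lambda>A$.*

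*Proof.* Let $\psi\in L^2(0,1)$ be smooth and decreasing. We have

$$\tfrac12(w')^2\ge w'\psi-\tfrac12\psi^2,\qquad\tfrac32kw^{-2/3}+|\psi'|w\ge\tfrac52k^{3/5}|\psi'|^{2/5}.$$

Integration by parts then gives

$$\int_0^1\Big[\tfrac12(w')^2+\tfrac32kw^{-2/3}\Big]\ge\big[w\psi\big]_0^1+\int_0^1\Big[\tfrac52k^{3/5}|\psi'|^{2/5}-\tfrac12\psi^2\Big].\tag{16}$$

For the choices of $\psi$ below, the boundary term vanishes at an endpoint where $w=0$. Indeed, $w$ is bounded by a multiple of the square root of the distance to that endpoint.

*Bounds for $A$ at $q=1/2$.* For a lower bound, use (16) with $\psi=t\log((1-y)/y)$, for which $\int\psi^2=t^2\pi^2/3$. For an upper bound, use $w=ty(1-y)^{3/4}$, for which $\int(w')^2=3t^2/5$. Optimizing over $t>0$ in each case gives

$$3.08<\frac{2B(9/10,3/5)^{5/4}}{(\pi^2/3)^{1/4}}\le A\le2(3/5)^{1/4}B(5/6,1/2)^{3/4}<3.23.\tag{17}$$

Here $B(9/10,3/5)=1.795\ldots$ and $B(5/6,1/2)=2.240\ldots$ Consequently, $A>3.08$ for $q\le1/2$ and $A<3.23$ for $q\ge1/2$.

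*Upper bound for $\Lambda$.* Let $q<2/3$ and $c=W(1)=\tau^{-\kappa}$. Put

$$\mu=c^{-2/3}=c^2\kappa(1-\kappa)=\big((1-\gamma^2)/4\big)^{1/4}.$$

Reflect the problem that defines $G(b)$, so that $k=(1-y)^q$, $w(0)=0$, and $w(1)=b$. Inequality (16) with $\psi=W'$ gives

$$G(b)\ge c\kappa b-\frac{c^2\kappa^2}{2\gamma}+\frac52\mu B\Big(1+\frac{3q}5,\frac12+\frac{3q}{20}\Big).$$

By (13), $Kb^\theta/\theta-c\kappa b\le\kappa b^\theta/(\tau\theta)-c\kappa b$. The last expression is maximal at $b=c$, where it equals $\mu/\gamma$. Therefore (12) yields

$$\Lambda\le\mu\Big[\frac1{1-\gamma}+\frac3{2\gamma}-\frac52B\Big(1+\frac{3q}5,\frac12+\frac{3q}{20}\Big)\Big].\tag{18}$$

For $q\le1/2$ we have $1/2<\gamma\le7/8$, and the Beta value is at least $B(13/10,23/40)=1.458\ldots$ So the last term in the bracket may be replaced by $-3.64$. If $\gamma\le3/4$, the resulting bound is at most $0.66\,(4+3-3.64)<3$. If $3/4\le\gamma\le7/8$, write it as

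$$\Big(\frac{1+\gamma}4\Big)^{1/4}(1-\gamma)^{-3/4}\Big[1-(1-\gamma)\Big(3.64-\frac3{2\gamma}\Big)\Big].$$

All three factors are positive and increasing, the derivative of the third being $3.64-3/(2\gamma^2)>0$. At $\gamma=7/8$ their product is $(15/256)^{1/4}(8+12/7-3.64)<2.99$.

Thus $\Lambda<3<A$ for $q\le1/2$. Since $A$ and the right-hand side of (18) are continuous, $\Lambda<A$ also holds slightly beyond $1/2$.

*Lower bound for $\Lambda$ at $q=11/20$.* Here $\gamma=73/80$, $\theta=146/153$, $\tau^q>0.504$, and $B(11/20,7/80)>12.5$. By (13), $K>3.22$. Take $b=27/8$. Then $b^\theta>3.19$, so $Kb^\theta/\theta>10.7$. The function $w=b(1-y)$ gives

$$G(b)\le\frac{729}{128}+\frac23B(31/20,1/3)<7.4,$$

because $B(31/20,1/3)<B(3/2,1/3)<2.53$. By (12) and (17), $\Lambda>3.3>A$. $\square$

**Theorem 4.5.** *There exists $q_*\in(1/2,11/20)$ with the following property. For $0<q\le q_*$, the solution of (2) is nondecreasing and takes values in $[0,1]$. For $q_*<q<2$, it has overshoot $a>0$ and crosses each of the levels $0$ and $1$ infinitely many times.*

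*Proof.* By (7) and Lemma 2.1, $\Lambda$ is lower semicontinuous in $q$ and $A$ is continuous. So the set $\{q:\Lambda\le A\}$ is closed in $(0,2)$. It contains $(0,1/2+\delta]$ and omits $11/20$ by Lemma 4.4. It omits $[2/3,2)$ by Lemma 4.2. By Lemma 4.3, $\Lambda-A$ is nondecreasing on $[1/2,2/3)$. Hence the set is an interval $(0,q_*]$ with $1/2<q_*<11/20$, and Theorem 3.3 applies. $\square$

## 5 Two-dimensional dam

**Assumption A1.** *$\Omega$ is a flat two-dimensional torus, $S\subset\Omega$ is a smoothly bounded open set with nonempty boundary $\Gamma$, and $\bar u=h\mathbf 1_S$ with $h>0$.*

Under this assumption, (1) has a global minimizer by the direct method. Let $d$ be the signed distance to $\Gamma$, positive in $S$, and put

$$\varepsilon=\Big(\frac{2h^{2-q}}{3\sigma}\Big)^{1/4}.$$

Recall that $M$ is the optimal value of (2). We first show that $U$ remains optimal on a long interval with free ends.

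**Lemma 5.1.** *There is $R>\ell$ such that $U$ is the only minimizer of $\int_{-R}^Re(v)$ on $H^2(-R,R)$. Every minimizing sequence converges to $U$ in $H^2(-R,R)$. Moreover, as $\eta\to0$,*

$$\min_v\int_{-R}^R(1+\eta s)\,e(v)\,ds\ge M-o(|\eta|).\tag{19}$$

*Proof.* Let $v$ be a minimizer and let $T(s)=\int_s^Re(v)$ for $s\ge0$, so that $T(0)\le M$. Let $L$ be a large integer, and suppose that $T(s)\le1$ and $s+L\le R$. Some unit subinterval of $[s,s+L]$ has cost at most $1/L$. By (3), $v-1$ and $v'$ are small at its left end. Replace $v$ on this subinterval by the cubic that joins these data to $(1,0)$, and by the constant $1$ afterwards. If $L$ is large enough, depending only on $q$, the new tail costs at most $1/2$. By minimality, $T(s+L)\le1/2$.

Multiplying $v-1$ by $\lambda$ and lengths by $\lambda^{(2-q)/4}$ multiplies the cost by $\lambda^\gamma$. Put $\beta=(2-q)/(2+3q)$. It follows that $T(s)\le t$ implies $T(s+Lt^\beta)\le t/2$ whenever $s+Lt^\beta\le R$. So, for $R>LM^\beta/(1-2^{-\beta})$, we have $v=1$ near $R$. In the same way, $v=0$ near $-R$. Extending $v$ by $\bar v$ and applying Theorem 3.3 gives $v=U$.

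By (3) and uniqueness, a minimizing sequence converges to $U$ weakly in $H^2$ and uniformly. The penalty terms converge, hence so do the norms of the second derivatives. The convergence is therefore strong.

The minimizers $v_\eta$ in (19) form a minimizing sequence as $\eta\to0$. Thus $\int s\,e(v_\eta)\to\int s\,e(U)=0$, by the symmetry of $U$. Together with $\int e(v_\eta)\ge M$, this proves (19). $\square$

**Theorem 5.2.** *Suppose that Assumption A1 holds and $0<q<2$. For each $\sigma$, let $u_\sigma$ be any global minimizer of (1). Then*

$$\lim_{\sigma\to\infty}\ \big\|u_\sigma-hU(d/\varepsilon)\big\|_{L^\infty(\Omega)}=0 .$$

*In particular, $\max u_\sigma\to h(1+a)$ and $\min u_\sigma\to-ha$, where $a=0$ if and only if $q\le q_*$. If $\Gamma$ consists of closed straight lines, then $u_\sigma=hU(d/\varepsilon)$ for all sufficiently large $\sigma$.*

*Proof.* Write $u(x)=hv(x/\varepsilon)$. Within this proof, $d$ denotes the signed distance to $\Gamma_\varepsilon=\Gamma/\varepsilon$, a curve of length $|\Gamma|/\varepsilon$. On a torus $\int(\Delta v)^2=\int|\nabla^2v|^2$, so the objective of (1) is a positive multiple of

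$$F(v)=\int_{\Omega/\varepsilon}\Big[\tfrac98|\nabla^2v|^2+\tfrac32|v-\bar v(d)|^q\Big].$$

In a band of fixed width around $\Gamma_\varepsilon$ we use as coordinates the arc length $t$ and $s=d$. The area element is $(1+\varepsilon\chi(t)s)\,ds\,dt$, where $\chi$ is bounded independently of $\varepsilon$.

*Upper bound.* For $|\delta|\le1$, the mass of $U(d-\delta)$ exceeds that of $\bar v(d)$ by $|\Gamma_\varepsilon|(-\delta+O(\varepsilon))$. Hence $U(d-\delta)$ is feasible for some $\delta=O(\varepsilon)$. Its Laplacian is $U''+\varepsilon\chi U'/(1+\varepsilon\chi s)$.

In the cost of each normal segment, the terms of order $\varepsilon$ vanish because $\int U'U''=0$ and $\int s\,e(U)=0$. Replacing $\bar v(s-\delta)$ by $\bar v(s)$ costs $O(\delta^2)$, since $U(s-\delta)=1/2+O(\delta)$ where they differ. Therefore the minimizer $v$ satisfies

$$F(v)\le|\Gamma_\varepsilon|\big(M+O(\varepsilon^2)\big)=M|\Gamma_\varepsilon|+O(\varepsilon).$$

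*Lower bound.* Let $g(t)=\int_{-R}^R(1+\varepsilon\chi s)\,e(v(t,\cdot))\,ds$. Then $F(v)=\int g\,dt+P$. Here $P$ is the cost outside the band $\{|d|\le R\}$ plus the integral over the band of $\frac98(|\nabla^2v|^2-v_{ss}^2)\ge0$. By (19), $g\ge M-o(\varepsilon)$ uniformly in $t$. Combining this with the upper bound gives

$$\int_{\Gamma_\varepsilon}|g-M|\,dt+P\to0.\tag{20}$$

*Convergence.* By (20), there is a set of values of $t$, of measure $o(1)$, outside which $g\to M$ uniformly. The normal segments over this exceptional set have total cost $o(1)$. On the other segments, Lemma 5.1 gives $v(t,\cdot)\to U$ in $H^2(-R,R)$, uniformly in $t$. Consequently, the cost in any unit disc is bounded, and

$$\text{the cost in }Q\cap\{|d|>\ell\}\text{ tends to zero, uniformly over unit discs }Q.\tag{21}$$

By (3) and the Sobolev embedding in dimension two, the functions $v$ are equicontinuous. Every point of the band is within distance $o(1)$ of a nonexceptional segment, so $v-U(d)\to0$ uniformly in the band. For small $\varepsilon$, every point of $\{|d|>R\}$ lies in a unit disc contained in that set. There the conclusion follows from (3) and (21). The statement about $a$ is Theorem 4.5.

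Finally, if $\chi=0$, then $U(d)$ is feasible and has cost $M|\Gamma_\varepsilon|$. Since $g\ge M$, we obtain $g=M$ almost everywhere and $P=0$. By Lemma 5.1, $v=U(d)$. $\square$

The experiments in [3] show that more of the constraints $u=\bar u$ hold as $\sigma$ increases. The next theorem gives the rate for problem (1).

**Theorem 5.3.** *Under the hypotheses of Theorem 5.2, suppose that $q<1$. Then, as $\sigma\to\infty$,*

$$\operatorname{area}\{u_\sigma\ne\bar u\}=(2\ell+o(1))\,|\Gamma|\Big(\frac{2h^{2-q}}{3\sigma}\Big)^{1/4}.$$

*Proof.* The lower bound follows from Theorem 5.2, because $U\ne\bar v$ almost everywhere in $(-\ell,\ell)$. For the upper bound we keep the rescaled variables and fix $r_0\in(0,1]$. It suffices to prove that, for large $\sigma$, the function $f=v-\bar v(d)$ vanishes wherever $|d|\ge\ell+r_0$.

Let $Q_r$ be the disc of radius $r$ around such a point, and let $T(r)$ be the cost in $Q_r$. By (21), $T(r_0)\to0$ uniformly in the center. Take $r\in[r_0/2,r_0]$ with $T(r)>0$, and put $\delta=T(r)^{(2-q)/(4+2q)}$. Inequality (3), rescaled to discs of radius $\delta$ inside $Q_r$, gives

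$$\|f\|_{L^\infty(Q_r)}\le C\Big(\delta T(r)^{1/2}+\big(T(r)/\delta^2\big)^{1/q}\Big)\le CT(r)^{2/(2+q)}.$$

Thus $\delta^{-4}f^2\le C|f|^q$ in $Q_r$.

Let $\zeta$ be a cutoff function supported in $Q_r$ and equal to $1$ on $Q_{r-\delta}$, with $|\nabla^j\zeta|\le C\delta^{-j}$ for $j\le2$. On the annulus $Q_r\setminus Q_{r-\delta}$ we have the standard interpolation inequality

$$\delta^{-2}\int|\nabla f|^2\le C\int\big(|\nabla^2f|^2+\delta^{-4}f^2\big).$$

Hence the cost of $v-\zeta f$ in $Q_r$ is at most $C(T(r)-T(r-\delta))$.

This modification changes the mass by at most $C\|f\|_{L^\infty(Q_r)}^{1-q}T(r)=o(T(r))$. We restore it by adding a multiple of a smooth bump of fixed size, supported where $0<d<\ell$ and $U(d)<3/4$. By Theorem 5.2, $|v-1|\ge1/5$ on this support, so the penalty is Lipschitz there. The local $H^2$ norm of $v$ is bounded as well. So the correction costs $o(T(r))$.

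By minimality, $T(r)\le C(T(r)-T(r-\delta))+T(r)/2$ for large $\sigma$. That is, $T(r-\delta)\le\vartheta T(r)$ for a fixed $\vartheta<1$. Iterate this inequality from $r=r_0$. The successive values of $\delta$ decrease geometrically, and their sum is less than $r_0/2$ when $\sigma$ is large. Hence $T(r_0/2)=0$. $\square$

## 6 Final remarks

In the dam problem of [3], the square root was used to promote sparsity. For the continuous periodic problem with a smooth interface, it also removes the limiting overshoot of global minimizers. For straight dams and large $\sigma$, the bounds $0\le u_\sigma\le h$ hold exactly, although they are not imposed. Both properties fail for every $q\in(q_*,2)$, and in particular for $q=2/3$ and $q=1$.

Our results do not cover local minimizers, the finite grid used in [3], or the points where a dam meets the boundary of a rectangle. The constant $q_*$ is characterized by (12) as the largest exponent for which $Kb^\theta/\theta\le G(0)+G(b)$ for all $b>0$. We do not know a closed form for it.
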